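\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\bar{\ell}}
\DeclareMathOperator{\var}{\mathsf{Var}}
\DeclareMathOperator{\KL}{\mathsf{KL}}
\newcommand{\Hel}{\mathsf{Hel}}

\begin{document}

\title{Sharp Free Energy Universality in Tensor Estimation\\ via a Reverse Lindeberg Principle}
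\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the free energy of an order-$p$ tensor estimation problem with independent observations can lie from that of a Gaussian comparison model. The worst-case error over priors and signals is bounded above and below by one explicit quantity, computed from the log-likelihood of a single observation. While this quantity is bounded, the two bounds agree up to constants and an additive term $n^{1-p}$. The likelihood may be mismatched, dimension dependent, and merely measurable. This replaces the sufficient conditions of Zou and Reeves by a necessary and sufficient condition, and their error bound by the exact order.

The main step is a converse to Lindeberg's replacement argument. It also characterizes when two non-Gaussian models have asymptotically equal free energies. For matched models, the error is determined by pairwise Kullback--Leibler and Hellinger divergences. We compute its order for binary hypergraphs and for estimation under heavy-tailed noise.
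\end{abstract}

\section{Introduction}

The free energy of an inference problem is the normalized expected logarithm of its marginal likelihood. It gives the mutual information when the model is matched, and its dependence on the prior describes the large deviations of the posterior. Formulas for its high-dimensional limit are usually derived for Gaussian noise.

Universality theorems transfer these formulas to other observation models. Zou and Reeves~\cite{ZR} proved such a theorem for rank-one tensors of any order and possibly mismatched likelihoods. They split the log-likelihood into a Gaussian part and a remainder, and require the remainder to be small uniformly over the parameter space.

Their condition is sufficient. It leaves open which models belong to the Gaussian class, and how large the approximation error really is. We answer both questions for approximations that, like theirs, hold uniformly in the prior.

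\subsection{Overview of Contributions}

Theorem~\ref{thm:main} gives matching upper and lower bounds on the error of the Gaussian approximation, with no regularity assumption on the model. It improves the main theorem of~\cite{ZR} in three ways.
\begin{itemize}[leftmargin=*]
\item The resulting condition for universality is necessary as well as sufficient. It is strictly weaker than the assumption of~\cite{ZR}.
\item The condition concerns one observation and a scalar parameter, so no chaining is needed to check it. In particular, the remainder need not have a finite variance (Corollary~\ref{cor:LF}). This settles the extension to heavy tails proposed in~\cite{ZR}.
\item The rate is optimal for each individual model, down to the scale $n^{1-p}$. The bound of~\cite{ZR} is never of smaller order than $n^{(1-p)/2}$.
\end{itemize}

The upper bound follows from replacing whole likelihood factors one at a time. Most of the work is in the lower bound. We construct priors for which the replacement errors cannot cancel, and we use the sign of the fourth derivative of the logarithm to separate the contributions of different moments.

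The same construction shows that a one-observation functional classifies all models with bounded free energy, Gaussian or not (Theorem~\ref{thm:classes}). We then evaluate the error for matched models (Theorem~\ref{thm:matched}), binary hypergraphs (Theorem~\ref{thm:sbm}), and three additive noise models (Proposition~\ref{prop:examples}).

\subsection{Related work}

Channel universality for low-rank matrices was predicted in~\cite{LKZ} and proved for matched models in~\cite{KXZ,DAM}. Guionnet, Ko, Krzakala and Zdeborov\'a~\cite{GKKZ} treat mismatched matrix models whose log-likelihoods have bounded derivatives, with error $O(n^{-1/2})$. Nonlinear channels are studied in~\cite{MKKZ}. The closest work is~\cite{ZR}, whose formulation we adopt. Its authors have since developed Gaussian comparison theorems that also cover posterior observables such as the mean squared error~\cite{ZR2}. We have not compared the hypotheses of~\cite{ZR2} with ours one by one, and its sufficient conditions may overlap with our upper bound. We know of no earlier converse for general likelihoods. In the present setting, our converse shows that no prior-uniform bound can improve on the order of ours, except below the scale $n^{1-p}$.

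The replacement method is due to Lindeberg. For its use in spin glasses and inference see~\cite{Chatterjee,KM}, and see~\cite{CH} for an approach by interpolation. Starr and Vermesi~\cite{SV} replace whole Boltzmann factors to show that the pressure of an Ising spin glass is Lipschitz in the law of one coupling. Our identity~\eqref{eq:telescope} is the same device. Sharp moment thresholds for spherical spin glasses appear in~\cite{SS,Kim}; there the prior is fixed and the Hamiltonian is linear in the disorder.

The form of Theorem~\ref{thm:main} is modeled on two-sided rates in the central limit theorem, expressed through truncated moments of orders up to four~\cite{Hall,HB}. The proof of Theorem~\ref{thm:classes} borrows the optimality condition for log-optimal portfolios~\cite[Ch.~16]{CT}. All proofs below are self-contained.

\section{Problem Formulation}

\subsection{Tensor Estimation with Mismatched Model}

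Fix $p\ge2$. Let $I=[-1,1]$, $\Theta_n=I^n$ and $s=n^{p-1}$. For $\theta\in\Theta_n$ and $\alpha\in[n]^p$, write $\theta_\alpha=\theta_{\alpha_1}\cdots\theta_{\alpha_p}$. Let $\cP$ be the set of probability measures on $I$.

\smallskip
\noindent\textbf{Data Distribution:} Given the signal $\theta$, we observe independent variables $X_\alpha\sim p_n(\cdot\mid\theta_\alpha/\sqrt s)$, $\alpha\in[n]^p$. For $u\in I$, let $P_u$ be the law with density $p_n(\cdot\mid u/\sqrt s)$, and let $\E_u$ denote expectation over one observation $X\sim P_u$.

\smallskip
\noindent\textbf{Statistical Model:} The postulated log-likelihood of one observation is a jointly measurable real function $f_n(t,x)$. Put
\[
\ell_v(x)\coloneqq f_n(v/\sqrt s,x),\quad v\in I,\qquad
L_n(\vartheta,X)\coloneqq\sum_{\alpha\in[n]^p}\ell_{\vartheta_\alpha}(X_\alpha).
\]
For a prior $\pi$ on $\Theta_n$, the free energy is
\[
F_n(\theta,\pi)\coloneqq\frac1n\,\E_\theta\log\int e^{L_n(\vartheta,X)}\,\pi(\dd\vartheta).
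\]
We normalize $f_n(0,\cdot)=0$. Subtracting $f_n(0,x)$ does not change the posterior, and it shifts the free energy by a term independent of $\pi$. It also preserves the assumption of~\cite{ZR}, under which the shift is within their error bound. We set $|F_n(\theta,\pi)|=\infty$ when the logarithm is not integrable.

\smallskip
\noindent\textbf{Matched Setting:} The model is matched if the laws $P_u$ are mutually absolutely continuous and $\ell_v=\log(\dd P_v/\dd P_0)$.

\subsection{Gaussian Comparison}

\noindent\textbf{Comparison Model:} Fix $a_*,a\in\bbR$ and $\sigma_*,\sigma>0$. The comparison model has observations $Y_\alpha\sim\mathsf N(a_*\theta_\alpha/\sqrt s,\sigma_*^2)$ and postulated log-likelihood $g(t,y)=(ayt-a^2t^2/2)/\sigma^2$. Its free energy is $F_n^G(\theta,\pi)$. When the true entry is $u$, its one-observation log-likelihood is
\begin{equation}\label{eq:gaussian}
\ell_v^G=\frac{\beta vZ}{\sqrt s}+\frac{M(u,v)}s,\qquad
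\beta\coloneqq\frac{a\sigma_*}{\sigma^2},\qquad
M(u,v)\coloneqq\frac{aa_*uv-a^2v^2/2}{\sigma^2},
\end{equation}
with $Z$ standard normal.

\smallskip
\noindent\textbf{Universality Error:} We study
\[
D_n\coloneqq\sup_{\theta\in\Theta_n}\sup_\pi\big|F_n(\theta,\pi)-F_n^G(\theta,\pi)\big|.
\]
This is the quantity controlled in~\cite{ZR}, where neither the assumptions nor the constants involve the prior. Since a prior can be conditioned on any set of positive mass, $D_n$ also bounds the error of every constrained free energy.

Unless stated otherwise, the constants $C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ and $(a_*,\sigma_*,a,\sigma)$.

\section{Main Results}

Let $\bl_v\coloneqq\ell_v\one\{|\ell_v|\le1\}$ and $\chi(x)\coloneqq\min(x^4,|x|)$. With suprema over $u,v,w\in I$, define
\begin{align*}
\cE_1&\coloneqq\sup\big|s\,\E_u\ell_v-M(u,v)\big|, &
\cE_2&\coloneqq\sup\big|s\,\E_u[\bl_v\bl_w]-\beta^2vw\big|,\\
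\cE_3&\coloneqq\sup\big|s\,\E_u[\bl_v^{\,3}]\big|, &
\cE_4&\coloneqq\sup s\,\E_u\chi(\ell_v),
\end{align*}
where $\cE_1=\infty$ if some $\ell_v$ is not integrable. These terms measure the mean, covariance, skewness and tails of one observation. A fifth term measures high peaks of the likelihood:
\[
\cE_5\coloneqq\sup_{u\in I,\,\nu\in\cP}J(u,\nu),\qquad
J(u,\nu)\coloneqq s\,\E_u\log(1+U_\nu),\qquad
U_\nu\coloneqq\int e^{\ell_v}\one\{\ell_v>1\}\,\nu(\dd v).
\]
Put $\cE\coloneqq\cE_1+\dots+\cE_5$. All of these quantities depend on $n$.

\begin{theorem}\label{thm:main}
For every $n$ and every model $(p_n,f_n)$,
\[
D_n\lesssim\cE+\frac1s\qquad\text{and}\qquad\min(\cE,1)\lesssim D_n+\frac1s.
\]
In particular, $D_n\to0$ if and only if $\cE\to0$.
\end{theorem}

The term $1/s$ cannot be removed from the second bound, since the comparison model itself has $D_n=0$ and $\cE\asymp1/s$ when $a\ne0$. The term $\cE_5$ cannot be omitted either, by Proposition~\ref{prop:examples}(c), but it is easy to bound. If $\hat\ell\ge\sup_v\ell_v$ is measurable, then $\log(1+x)\le x$ and $\log(1+e^y)\le2y$ for $y>1$ give
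\begin{equation}\label{eq:E5}
\cE_5\le\min\Big\{\sup_{u,v}s\,\E_u[e^{\ell_v};\,\ell_v>1],\ \ 2\sup_us\,\E_u[\hat\ell;\,\hat\ell>1]\Big\}.
\end{equation}

For comparison, we recall~\cite[Theorem~1]{ZR}. It writes $f_n(t,x)=g(t,S_n(x))+R_n(t,x)$ for a statistic $S_n$ and assumes, for some $\delta_n\to0$, that
\begin{equation}\label{eq:ZR}
\sup_\theta\,\E_\theta\sup_{\vartheta\in\Theta_n}\Big|\sum_\alpha R_n(\vartheta_\alpha/\sqrt s,X_\alpha)\Big|\lesssim n\delta_n.
\end{equation}
It also assumes that under each $P_u$ the statistic has mean $(a_*u+O(\delta_n))/\sqrt s$, variance $\sigma_*^2+O(\delta_n)$, and third absolute central moment $O(\sqrt s\,\delta_n)$. The conclusion is $D_n\lesssim\delta_n$. The moment assumptions force $\delta_n\gtrsim s^{-1/2}$. Hence, whenever that theorem applies, our lower bound gives $\cE+1/s\lesssim\delta_n$ for large $n$, and our upper bound is at least as strong.

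The qualitative content of Theorem~\ref{thm:main} takes the form of a Lindeberg--Feller theorem.

\begin{corollary}\label{cor:LF}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $D_n\to0$ if and only if $\cE_1+\cE_2+\cE_5\to0$ and $\sup_{u,v}s\,\E_u[|\ell_v|;\,|\ell_v|>\tau]\to0$ for every $\tau>0$.
\item Write $f_n(t,x)=g(t,S_n(x))+R_n(t,x)$, and let $\hat R(x)\ge\sup_{|t|\le s^{-1/2}}|R_n(t,x)|$ be measurable. Then $D_n\to0$ if, uniformly in $u,v\in I$ and for every $\tau>0$,
\begin{gather*}
\sqrt s\,\E_uS_n\to a_*u,\qquad\E_uS_n^2\to\sigma_*^2,\qquad\E_u[S_n^2;\,|S_n|>\tau\sqrt s]\to0,\\
s\,\E_uR_n(v/\sqrt s,X)\to0,\qquad s\,\E_u\min(\hat R^2,\hat R)\to0.
\end{gather*}
\end{enumerate}
\end{corollary}

The chaining criterion in~\cite{ZR} asks for continuity of the centered remainder and for Bernstein bounds on all moments of its increments. Part~(b) needs neither.

\subsection{Reversing the Lindeberg Principle}

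The proof is organized around the free energy of a single observation,
\[
\psi(u,\nu)\coloneqq s\,\E_u\log\int e^{\ell_v(X)}\,\nu(\dd v),\qquad u\in I,\ \nu\in\cP.
\]
Lindeberg replacement shows that models with nearby functionals $\psi$ have nearby free energies. The converse holds even when neither model is close to a Gaussian one.

\begin{theorem}\label{thm:classes}
Consider two sequences of models, with free energies $F_n,F_n'$ and one-observation functionals $\psi_n,\psi_n'$. Suppose that $|F_n|$ and $|F_n'|$ are bounded uniformly in $n$, $\theta$ and $\pi$. Then
\[
\sup_{\theta,\pi}|F_n-F_n'|\to0\quad\Longleftrightarrow\quad\sup_{u,\nu}|\psi_n-\psi_n'|\to0.
\]
\end{theorem}

Thus $\psi$ is a complete invariant for universality classes. The theorem covers, for example, the hypergraph models of Section~\ref{sec:sbm} at bounded degree.

\subsection{Application to Matched Models}

For matched models, the five terms reduce to two classical divergences. Write $\Hel^2(P,P')=\int(\sqrt{\dd P}-\sqrt{\dd P'})^2$.

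\begin{theorem}\label{thm:matched}
Suppose that the model is matched and $(a_*,\sigma_*)=(a,\sigma)$. With $\lambda=a^2/\sigma^2$, let
\[
\cK\coloneqq\sup_{u,v\in I}\bigg\{\Big|s\KL(P_u\|P_v)-\frac\lambda2(u-v)^2\Big|+\Big|s\,\Hel^2(P_u,P_v)-\frac\lambda4(u-v)^2\Big|\bigg\}.
\]
Then $\cE\asymp\cK$. Consequently, Theorem~\ref{thm:main} holds with $\cK$ in place of $\cE$.
\end{theorem}

Suppose the channel does not depend on $n$ and is differentiable in quadratic mean at $0$, with Fisher information $\lambda$~\cite[Ch.~7]{vdV}. Then the Hellinger term tends to zero, so universality is equivalent to convergence of the Kullback--Leibler term.

\subsection{Application to Binary Hypergraph Model}\label{sec:sbm}

Let $0<d_n<s$, $q=d_n/s$ and $V_n=d_n(1-q)$. For $x\in\{0,1\}$, put $W(x)=(x-q)/\sqrt{V_n}$. In our notation, the hypergraph model of~\cite{ZR} with parameters $\lambda,\lambda_*>0$ is
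\[
P_0=\mathrm{Bernoulli}(q),\qquad\frac{\dd P_u}{\dd P_0}=1+\sqrt{\lambda_*}\,uW,\qquad\ell_v=\log\big(1+\sqrt\lambda\,vW\big).
\]

\begin{theorem}\label{thm:sbm}
Let $(a_*,\sigma_*,a,\sigma)=(\sqrt{\lambda_*},1,\sqrt\lambda,1)$ and $V_n\ge4\max(\lambda,\lambda_*)$. Then
\[
D_n+\frac1s\asymp\frac{|1-2d_n/s|}{\sqrt{V_n}}+\frac1{V_n}.
\]
\end{theorem}

The bound in~\cite[Theorem~3]{ZR} is $d_n^{-1/2}+(s-d_n)^{-1/2}\asymp V_n^{-1/2}$. Theorem~\ref{thm:sbm} shows that this order is attained when $d_n\le s/3$, and it improves the bound to its square when $d_n=s/2$. It also shows that $V_n\to\infty$ is necessary for $D_n\to0$ in this range of parameters.

\subsection{Application to Heavy Tails and Irregular Likelihoods}

\begin{proposition}\label{prop:examples}
Let $X_\alpha=\theta_\alpha/\sqrt s+\xi_\alpha$, where the $\xi_\alpha$ are independent copies of a variable $\xi$. The following hold for large $n$, with constants that may also depend on the law of $\xi$ and on $\gamma$.
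\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\xi$ be symmetric with unit variance, $(a_*,\sigma_*,a,\sigma)=(1,1,1,1)$, and $f_n=g$. Then $D_n+1/s\asymp\E[\xi^2\min(1,\xi^2/s)]$.
\item Let $\xi$ have median zero and a Lipschitz density $p_\xi$ with $p_\xi(0)>0$, as for Cauchy noise. Let $f_n(t,x)=|x|-|x-t|$, $a=a_*=\sigma^2=2p_\xi(0)$ and $\sigma_*=1$. Then $D_n\asymp s^{-1/2}$.
\item Let $\xi$ be standard normal, $(a_*,\sigma_*,a,\sigma)=(1,1,1,1)$, $\gamma>0$, and
\[
f_n(t,x)=g(t,x)+\gamma\log s\cdot\one\big\{t\sqrt s>1/2,\ |x-t|\le s^{-3}\big\}.
\]
Then $D_n\to0$ if and only if $\gamma<2$. For every $\gamma$, we have $\cE_1+\dots+\cE_4\lesssim1/s$, while~\eqref{eq:ZR} fails for every choice of $S_n$ and of $\delta_n\to0$.
\end{enumerate}
\end{proposition}

Part~(c) gives universal models that the condition of~\cite{ZR} excludes.

\section{Proof of Main Results}

Write $\mu(\phi)=\int\phi\,\dd\mu$, and let $\mu^\phi=e^\phi\mu/\mu(e^\phi)$ be the tilted measure. We regard $\ell$ and $\bl$ as random functions of $v$. Put $h_\nu=\log\nu(e^\ell)$, so that $\psi(u,\nu)=s\,\E_uh_\nu$. Define
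\[
Q(u,\nu)\coloneqq\int M(u,v)\,\nu(\dd v)+\frac{\beta^2}2\var_\nu(v),\qquad
\Delta\coloneqq\psi-Q,\qquad\cE_{\le4}\coloneqq\cE_1+\dots+\cE_4.
\]
Call a model \emph{tame} if $\sup_{u,\nu}\E_u|h_\nu|<\infty$. This property refers to a fixed $n$ and is used only to justify taking expectations.

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Expand the contribution of one observation}

\begin{lemma}\label{lem:expand}
If $\cE_{\le4}<\infty$, then for all $u\in I$ and $\nu\in\cP$,
\[
\frac1{2e}J(u,\nu)-C\cE_{\le4}\le\Delta(u,\nu)\le eJ(u,\nu)+C\cE_{\le4}.
\]
If $\cE<\infty$, the model is tame.
\end{lemma}

\begin{proof}
Let $\bar h_\nu=\log\nu(e^{\bl})\in[-1,1]$ and $N_\nu=\nu(|\ell|\one\{\ell<-1\})$. Let $Z^\circ=\nu(\exp(\ell\one\{\ell\le1\}))$. Then
\[
Z^\circ+U_\nu/2\le\nu(e^\ell)\le Z^\circ+U_\nu,\qquad
\bar h_\nu-e^2N_\nu\le\log Z^\circ\le\bar h_\nu.
\]
The lower bound on $\log Z^\circ$ is Jensen's inequality under $\nu^{\bl}$, whose density with respect to $\nu$ is at most $e^2$. Recall that $\log(1+cx)\le c\log(1+x)$ for $x\ge0$ and $c\ge1$, with the reverse inequality for $0\le c\le1$. Therefore
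\begin{equation}\label{eq:tail}
\frac1{2e}\log(1+U_\nu)-e^2N_\nu\le h_\nu-\bar h_\nu\le e\log(1+U_\nu),\qquad s\,\E_uN_\nu\le\cE_4.
\end{equation}
This proves the claim about tameness.

Let $\kappa_j$ be the $j$th cumulant of $\bl$ under $\nu$. For $t\in[0,1]$, the fourth derivative of $\log\nu(e^{t\bl})$ is a fourth cumulant under $\nu^{t\bl}\le e^2\nu$, so it is $O(\nu(\bl^{\,4}))$. Thus $\bar h_\nu=\kappa_1+\kappa_2/2+\kappa_3/6+O(\nu(\bl^{\,4}))$. Since $s\,\E_u|\ell_v-\bl_v|\le\cE_4$,
\begin{equation}\label{eq:cumulant}
s\,\E_u\bar h_\nu-Q(u,\nu)=\frac12\big(s\,\E_u\kappa_2-\beta^2\var_\nu(v)\big)+\frac s6\,\E_u\kappa_3+O(\cE_1+\cE_4).
\end{equation}
The first term on the right is $O(\cE_2)$. For the second, let $r_v=\bl_v-v\bl_1$. Expanding the square gives $s\,\E_ur_v^2\le4\cE_2$. Also,
\[
\bl_v\bl_w\bl_z=vwz\,\bl_1^{\,3}+r_v\bl_w\bl_z+v\,\bl_1r_w\bl_z+vw\,\bl_1^{\,2}r_z.
\]
By Cauchy--Schwarz, for all $u,v,w,z\in I$,
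\begin{equation}\label{eq:third}
\big|s\,\E_u[\bl_v\bl_w\bl_z]\big|\le\cE_3+6\sqrt{\cE_2\cE_4}.
\end{equation}
Hence $s\,\E_u\kappa_3=O(\cE_{\le4})$. Now combine~\eqref{eq:tail} and~\eqref{eq:cumulant}.
\end{proof}

Apply the lemma to the Gaussian model~\eqref{eq:gaussian}. Here $\cE_1=0$, and the versions of $\cE_2,\cE_3$ without truncation are $O(1/s)$. The envelope $\hat\ell=|\beta Z|/\sqrt s+C/s$ satisfies $s\,\E[\hat\ell^{\,4}e^{\hat\ell}]\lesssim1/s$. This bounds the truncation errors, $\cE_4$, and, by~\eqref{eq:E5}, $\cE_5$. So the Gaussian model is tame, and its functional satisfies
\begin{equation}\label{eq:psiG}
\sup_{u,\nu}|\psi^G-Q|\le C/s.
\end{equation}

\subsubsection{Prove the upper bound by replacement}

Take two tame models, the second marked with primes, and generate their data independently from the same $\theta$. A \emph{term} with index $\alpha$ is one of the functions $\vartheta\mapsto\ell_{\vartheta_\alpha}(X_\alpha)$ and $\vartheta\mapsto\ell'_{\vartheta_\alpha}(X'_\alpha)$.

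Suppose we add a term to the exponent of a Gibbs measure that is independent of it. The log-partition function changes by $h_\nu(X_\alpha)$ or $h'_\nu(X'_\alpha)$, where $\nu$ is the law of $\vartheta_\alpha$ under that measure. This increment is integrable, with conditional mean $\psi(\theta_\alpha,\nu)/s$ or $\psi'(\theta_\alpha,\nu)/s$. We use two consequences.

First, let $\Sigma$ be a sum of $N$ terms with distinct indices, and let $\Pi$ be a random probability measure on $\Theta_n$ independent of them. Adding the terms one at a time shows that $\log\Pi(e^\Sigma)$ is integrable, and that
\begin{equation}\label{eq:increments}
|\E\log\Pi(e^\Sigma)|\le KN/s\qquad\text{if }|\psi|,|\psi'|\le K.
\end{equation}

Second, order $[n]^p$. Form the Gibbs measure with prior $\pi$, unprimed terms before $\alpha$, primed terms after $\alpha$, and no term at $\alpha$. Let $\nu_\alpha$ be the law of $\vartheta_\alpha$ under it. Telescoping and using $ns=n^p$ gives
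\begin{equation}\label{eq:telescope}
F_n(\theta,\pi)-F_n'(\theta,\pi)=n^{-p}\sum_\alpha\E\big[(\psi-\psi')(\theta_\alpha,\nu_\alpha)\big].
\end{equation}

For the upper bound in Theorem~\ref{thm:main} we may assume $\cE<\infty$. Then Lemma~\ref{lem:expand}, \eqref{eq:psiG} and~\eqref{eq:telescope} yield
\begin{equation}\label{eq:upper}
D_n\le\sup_{u,\nu}|\psi-\psi^G|\lesssim\cE+1/s.
\end{equation}

\subsubsection{Recover the moments from two-point measures}

Let $\eps_2$ be the supremum of $|\Delta(u,\nu)|$ over $u\in I$ and measures $\nu$ supported on at most two points.

\begin{lemma}\label{lem:twopoint}
For a tame model, $\cE_{\le4}\lesssim\eps_2$. Moreover, if $\nu$ is supported on $\{v,w\}$ and $\phi$ is a real function, then
\[
|\Delta(u,\nu^\phi)-\Delta(u,\nu)|\lesssim\eps_2\,|\phi(v)-\phi(w)|.
\]
\end{lemma}

\begin{proof}
Point masses give $\cE_1\le\eps_2$. Next let $\nu_t=t\delta_v+(1-t)\delta_0$ and $k_t(x)=\log(1-t+te^x)$, so that $h_{\nu_t}=k_t(\ell_v)$. Define
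\[
\omega(x)\coloneqq-\sum_{j=0}^4(-1)^j\binom4jk_{j/4}(x).
\]
By the mean value theorem for finite differences,
\[
\omega(x)=\frac6{4^4}\Big(\frac{e^x-1}{1-t+te^x}\Big)^4\qquad\text{for some }t\in(0,1).
\]
Thus $\omega$ is positive away from $0$, and $\omega(x)\asymp x^4$ on $[-1,1]$. From its definition, $\omega$ is continuous and $\omega(x)=|x|+O(1)$. Hence $\omega\gtrsim\chi$. Since $Q(u,\nu_t)$ is quadratic in $t$, its fourth difference vanishes. It follows that $s\,\E_u\omega(\ell_v)\le16\eps_2$, and so $\cE_4\lesssim\eps_2$.

Now let $\nu=t\delta_v+(1-t)\delta_w$ and $\bar L=\bl_v-\bl_w$. As in~\eqref{eq:E5}, $J(u,\nu)\le4\cE_4$. Equations~\eqref{eq:tail} and~\eqref{eq:cumulant} therefore give
\[
\frac{t(1-t)}2\big(s\,\E_u\bar L^2-\beta^2(v-w)^2\big)+\frac{t(1-t)(1-2t)}6\,s\,\E_u\bar L^3=O(\eps_2).
\]
Taking $t=1/2$ and then $t=1/4$ shows that
\begin{equation}\label{eq:Lmoments}
s\,\E_u\bar L^2=\beta^2(v-w)^2+O(\eps_2),\qquad s\,\E_u\bar L^3=O(\eps_2).
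\end{equation}
The case $w=0$ bounds $\cE_3$, and the identity $2\bl_v\bl_w=\bl_v^{\,2}+\bl_w^{\,2}-\bar L^2$ bounds $\cE_2$.

For the last claim, point masses are trivial. Otherwise write $t=\varsigma(y)$, where $\varsigma(y)=e^y/(1+e^y)$. Tilting by $\phi$ adds $\phi(v)-\phi(w)$ to $y$. By dominated convergence,
\[
\partial_y\psi(u,\nu)=s\,\E_u\big[\varsigma(y+\ell_v-\ell_w)-\varsigma(y)\big].
\]
Uniformly in $y$, the bracket equals $\sum_{j=1}^3\varsigma^{(j)}(y)\bar L^j/j!+O(\chi(\ell_v)+\chi(\ell_w))$. This is Taylor's formula when $|\ell_v|,|\ell_w|\le1$. Otherwise it holds because the bracket and the sum are bounded, while $\chi(\ell_v)+\chi(\ell_w)\ge1$. By~\eqref{eq:Lmoments},
\[
\partial_y\psi(u,\nu)=\varsigma'(y)\big(M(u,v)-M(u,w)\big)+\tfrac12\varsigma''(y)\beta^2(v-w)^2+O(\eps_2).
\]
Since $t(1-t)=\varsigma'(y)$, the explicit terms add up to $\partial_yQ(u,\nu)$. Thus $|\partial_y\Delta|\lesssim\eps_2$.
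\end{proof}

\subsubsection{Bound $\psi$ in terms of the free energy}

Call a jointly measurable random function $H$ on $I$ \emph{$b$-small} if, for every $\mu\in\cP$, the variable $\log\mu(e^H)$ is integrable and $|\E\log\mu(e^H)|\le b$. In particular, $|\E H(v)|\le b$ for each $v$. For a tame model, put
\[
\Gamma(u,\nu)\coloneqq\psi(u,\nu)-\int\psi(u,\delta_v)\,\nu(\dd v).
\]
This function is concave in $\nu$, and it is nonnegative by Jensen's inequality.

\begin{lemma}\label{lem:tilt}
If the model is tame and $H$ is $b$-small, then
\[
\E\,\Gamma(u,\nu^H)\ge e^{-4b}\,\Gamma(u,\nu),\qquad\E J(u,\nu^H)\ge e^{-2b}J(u,\nu).
\]
\end{lemma}

\begin{proof}
Take $X\sim P_u$ independent of $H$. For each $\nu$, tameness gives $\nu(|\ell|)+\nu(e^\ell)<\infty$ almost surely. Taylor's formula for $t\mapsto\log\nu(e^{t\ell})$ then yields
\[
\Gamma(u,\nu)=s\,\E_u\int_0^1(1-t)\var_{\nu^{t\ell}}(\ell)\,\dd t.
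\]
For a fixed measure $\mu$ and a fixed function $\phi$, Jensen's inequality gives
\[
\E\var_{\mu^H}(\phi)=\frac12\iint(\phi(v)-\phi(w))^2\,\E\,e^{H(v)+H(w)-2\log\mu(e^H)}\,\mu(\dd v)\mu(\dd w)\ge e^{-4b}\var_\mu(\phi).
\]
Apply this conditionally on $X$, with $\mu=\nu^{t\ell}$ and $\phi=\ell$. Since $(\nu^H)^{t\ell}=(\nu^{t\ell})^H$, Tonelli's theorem proves the first inequality.

For the second, fix $X$ with $0<U_\nu<\infty$, and let $\mu=e^\ell\one\{\ell>1\}\nu/U_\nu$. Then $U_{\nu^H}=U_\nu\,\mu(e^H)/\nu(e^H)$, so $\E_H\log U_{\nu^H}\ge\log U_\nu-2b$. The function $x\mapsto\log(1+e^x)$ is convex and increasing. Therefore
\[
\E_H\log(1+U_{\nu^H})\ge\log(1+e^{-2b}U_\nu)\ge e^{-2b}\log(1+U_\nu).
\]
Averaging over $X$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:apriori}
Suppose that $n\ge p$ and $|F_n(\theta,\pi)|\le K_0$ for all $\theta,\pi$. Then the model is tame and $|\psi|\le K$, where $K$ depends only on $K_0$ and $p$.
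\end{lemma}

\begin{proof}
\emph{Integrability.} Let $\theta=(u,1,\dots,1)$, $\vartheta=(v,1,\dots,1)$ and $L=L_n(\vartheta,X)$. The priors $\delta_\vartheta$ and $(\delta_0+\delta_\vartheta)/2$ show that $L$ is integrable, $|\E L|\le nK_0$, and $\E L_+\le nK_0+\log2$. One of the independent summands of $L$ has the law of $\ell_v$ under $P_u$. It is therefore integrable, and $\E_u|\ell_v-\E_u\ell_v|\le\E|L-\E L|$. The last quantity is bounded uniformly in $u,v$.

\emph{Means.} Put $m(u,v)=s\,\E_u\ell_v$. Let the first $k$ coordinates of $\theta$ and $\vartheta$ equal $u$ and $v$, respectively, and let the others equal $1$. With $z=k/n$ and $0^0=1$,
\[
F_n(\theta,\delta_\vartheta)=\sum_{j=0}^p\binom pjz^j(1-z)^{p-j}\,m(u^j,v^j).
\]
This polynomial in $z$ is bounded by $K_0$ at the points $i\lfloor n/p\rfloor/n$, $0\le i\le p$, which are at least $1/(2p)$ apart. Lagrange interpolation bounds its coefficients in the displayed basis. The coefficient with $j=1$ gives $|m(u,v)|\le K_1$, where $K_1$ depends only on $K_0$ and $p$.

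\emph{A scalar problem.} We use the following form of Jensen's inequality. If $G$ is a fixed real function, and $G'$ is a random function with mean zero and uniformly bounded first absolute moments, then
\begin{equation}\label{eq:jensen}
\E\log\mu(e^{G+G'})\ge\log\mu(e^G).
\end{equation}
To see this, apply Jensen's inequality under $\mu^G$, first truncating $G$ from above if $\mu(e^G)=\infty$.

Fix $u$ and let $X_1,X_2,\dots$ be independent with law $P_u$. Define
\[
H_j(v)=\sum_{i\le j}\big(\ell_v(X_i)-m(u,v)/s\big),\qquad\Psi_j(\nu)=\E\log\nu(e^{H_j}).
\]
By~\eqref{eq:jensen}, $0=\Psi_0\le\Psi_1\le\cdots$. Take $\theta$ as in the preceding step with $k=\lfloor n/2\rfloor$, and take $\pi=\nu^{\otimes k}\otimes\delta_1^{\otimes(n-k)}$. Centering all terms changes $L_n$ by at most $nK_1$. By~\eqref{eq:jensen}, we can then discard all terms except those with $\alpha_1\le k<\alpha_2,\dots,\alpha_p$, without increasing the free energy. What remains factors into $k$ scalar problems, each with $r=(n-k)^{p-1}\ge2^{1-p}s$ observations. Hence $k\Psi_r(\nu)\le n(K_0+K_1)$, and
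\[
0\le\Psi_j(\nu)\le K_2\coloneqq3(K_0+K_1)\qquad\text{for all }j\le r\text{ and }\nu\in\cP.
\]
In particular, $H_j$ is $K_2$-small for $j\le r$. The bounds $\log\nu(e^{H_1})\ge\nu(H_1)$ and $\Psi_1(\nu)\le K_2$, together with the first two steps, show that the model is tame.

\emph{Return to one observation.} We have $\Psi_{j+1}(\nu)-\Psi_j(\nu)=\E\Psi_1(\nu^{H_j})$, and $s\Psi_1(\mu)\ge\Gamma(u,\mu)-2K_1$ for every $\mu$. Summing over $j<r$ and using Lemma~\ref{lem:tilt},
\[
K_2\ge\Psi_r(\nu)\ge\frac rs\big(e^{-4K_2}\,\Gamma(u,\nu)-2K_1\big).
\]
This bounds $\Gamma$ in terms of $K_0$ and $p$. Finally, $|\psi|\le\Gamma+K_1$.
\end{proof}

\subsubsection{Reverse the replacement argument}

We now choose a signal and a prior that isolate one value of $\psi-\psi'$ in~\eqref{eq:telescope}, up to a small tilt.

\begin{lemma}\label{lem:reverse}
Consider two tame models with $|\psi|,|\psi'|\le K$. Let $D=\sup_{\theta,\pi}|F_n-F_n'|$ and $\eps=\sup_{u,\nu}|\psi-\psi'|$. For every $b\in(0,1)$ there is $C_b$, depending only on $b,K,p$, with the following property. If $n\ge C_b$, then for each $u\in I$ and $\nu\in\cP$ there is a $b$-small function $H$ such that
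\[
\big|\E(\psi-\psi')(u,\nu^H)\big|\le C_bD+b\,\eps.
\]
\end{lemma}

\begin{proof}
Choose $\rho\in(0,1/2]$ with $Kp(2\rho)^{p-1}\le b$ and $p2^p\rho\le b$. Let $\cT,\cS\subset[n]$ be disjoint sets of sizes $m=\lfloor\rho n\rfloor$ and $k=\lfloor\rho m\rfloor$, respectively. Define a signal and a product prior by
\[
(\theta_i,\pi_i)=\begin{cases}(u,\nu),&i\in\cS,\\(1,\delta_1),&i\in\cT,\\(0,\delta_0),&\text{otherwise.}\end{cases}
\]
The indices in~\eqref{eq:telescope} fall into four groups.
\begin{itemize}[leftmargin=*]
\item If $\alpha\notin(\cS\cup\cT)^p$, then $\nu_\alpha=\delta_0$ and the summand is zero.
\item If $\alpha\in\cT^p$, the summand is $(\psi-\psi')(1,\delta_1)$. This equals $F_n-F_n'$ for the all-ones signal and the point mass at that signal, so its absolute value is at most $D$.
\item At most $N_2=\binom p2k^2(2m)^{p-2}$ indices in $(\cS\cup\cT)^p$ have two or more entries in $\cS$. Each summand is at most $\eps$ in absolute value.
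\item The remaining $N_1=pkm^{p-1}$ indices have one entry in $\cS$ and all others in $\cT$.
\end{itemize}

Fix $\alpha$ in the last group, and let $i$ be its entry in $\cS$. Then $\theta_\alpha=u$, and $\vartheta_\alpha=\vartheta_i$ under the prior. Consider the terms that define $\nu_\alpha$. Those with index outside $(\cS\cup\cT)^p$ vanish on the support of the prior, and we omit them. Let $\Sigma$ be the sum of the remaining terms whose index contains $i$; there are at most $p(2m)^{p-1}$ of these. The other terms define a Gibbs measure $\Pi$ on the coordinates $\vartheta_{-i}$, independent of $\Sigma$. Then
\[
\nu_\alpha=\nu^{H_\alpha},\qquad H_\alpha(v)\coloneqq\log\int e^{\Sigma(v,\vartheta_{-i})}\,\Pi(\dd\vartheta_{-i}).
\]
For each $\mu\in\cP$ we have $\mu(e^{H_\alpha})=(\mu\otimes\Pi)(e^\Sigma)$. By~\eqref{eq:increments} and the choice of $\rho$, the function $H_\alpha$ is $b$-small.

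Let $H=H_\alpha$, with $\alpha$ drawn uniformly from the last group, independently of the data. This function is also $b$-small, and~\eqref{eq:telescope} gives
\[
N_1\big|\E(\psi-\psi')(u,\nu^H)\big|\le(n^p+m^p)D+N_2\,\eps.
\]
We have $N_2/N_1\le p2^p\rho\le b$. For large $n$, the ratio $n^p/N_1$ is bounded in terms of $\rho$ and $p$.
\end{proof}

\subsubsection{Prove the lower bound}

The bound is trivial if $D_n>1$. It is also trivial for bounded $n$, because of the term $1/s$. So assume that $D_n\le1$ and $n$ is large. By~\eqref{eq:psiG} and~\eqref{eq:increments}, $|F_n^G|\le C$, and hence $|F_n|\le C+1$. Lemma~\ref{lem:apriori} shows that the model is tame and $|\psi|\le C$. In particular, $\eps_2$ and $\eps=\sup|\psi-\psi^G|$ are finite.

Apply Lemma~\ref{lem:reverse} with $\psi'=\psi^G$ and a parameter $b$ to be chosen. Below, only $C_b$ depends on $b$. By~\eqref{eq:psiG}, each pair $(u,\nu)$ has a $b$-small $H$ with
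\begin{equation}\label{eq:zeta}
|\E\Delta(u,\nu^H)|\le\zeta\coloneqq C_bD_n+b\,\eps+C/s.
\end{equation}

First suppose that $\nu$ is supported on $\{v,w\}$. Smallness, tested on $\delta_v$, $\delta_w$ and their average, gives
\[
\E\log\cosh\frac{H(v)-H(w)}2\le2b.
\]
By Jensen's inequality, $\E|H(v)-H(w)|\le C\sqrt b$. Lemma~\ref{lem:twopoint} and~\eqref{eq:zeta} now yield $\eps_2\le\zeta+C\sqrt b\,\eps_2$. For small $b$ it follows that $\cE_{\le4}\lesssim\eps_2\le2\zeta$.

For general $\nu$, Lemmas~\ref{lem:tilt} and~\ref{lem:expand} give
\[
e^{-2b}J(u,\nu)\le\E J(u,\nu^H)\le2e\big(\E\Delta(u,\nu^H)+C\cE_{\le4}\big)\lesssim\zeta.
\]
Thus $\cE\lesssim\zeta<\infty$. By~\eqref{eq:upper}, $\eps\lesssim\cE+1/s$, and so
\[
\cE\le C\,(C_bD_n+1/s)+Cb\,\cE.
\]
Fixing $b$ small enough that $Cb\le1/2$ completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:LF}}

Let $\Lambda(\tau)=\sup_{u,v}s\,\E_u[|\ell_v|;\,|\ell_v|>\tau]$. For $0<\tau\le1$,
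\begin{equation}\label{eq:LF}
\tau^3\Lambda(\tau)\le\cE_4\le\tau^2(\beta^2+\cE_2)+\Lambda(\tau),\qquad\cE_3^2\le(\beta^2+\cE_2)\,\cE_4,
\end{equation}
the last by Cauchy--Schwarz. Part~(a) follows from Theorem~\ref{thm:main}.

For~(b), put $G_v=g(v/\sqrt s,S_n)$, $\hat G=\sup_v|G_v|$ and $\hat\ell=\hat G+\hat R$. The assumptions on $S_n$ give, uniformly in $u,v,w$,
\[
s\,\E_uG_v\to M(u,v),\qquad s\,\E_u[G_vG_w]\to\beta^2vw,\qquad s\,\E_u\min(\hat G^2,\hat G^4)\to0.
\]
In particular, $\cE_1\to0$. Since $\chi(x+y)\le16(\chi(x)+\chi(y))$, we also have $\sup_us\,\E_u\chi(\hat\ell)\to0$. Hence $\cE_4\to0$, and $\cE_5\to0$ by~\eqref{eq:E5}. Considering the cases $\hat\ell\le1$ and $\hat\ell>1$ shows that
\[
(\bl_v-G_v)^2\le\min(\hat R^2,\hat R)+4\chi(\hat\ell)+2\min(\hat G^2,\hat G^4).
\]
Thus $s\,\E_u(\bl_v-G_v)^2\to0$ uniformly, and $\cE_2\to0$ by Cauchy--Schwarz. Finally, $\cE_3\to0$ by~\eqref{eq:LF}.

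\subsection{Proof of Theorem~\ref{thm:classes}}

By Lemma~\ref{lem:apriori}, for $n\ge p$ both models are tame and $|\psi_n|,|\psi_n'|\le K$, with $K$ independent of $n$. The implication from right to left is~\eqref{eq:telescope}. For the other, it suffices to show that every tame model with $|\psi|\le K$ satisfies
\begin{equation}\label{eq:stable}
|\E\psi(u,\nu^H)-\psi(u,\nu)|\le CKb^{1/3}\qquad\text{if $H$ is $b$-small and $0<b<1/64$.}
\end{equation}
Indeed, Lemma~\ref{lem:reverse} then gives $\sup|\psi_n-\psi_n'|\le C_b\sup|F_n-F_n'|+CKb^{1/3}$. We let $n\to\infty$ and then $b\to0$.

By Jensen's inequality, $\E\nu^H\ge e^{-2b}\nu$. So the linear part $\psi-\Gamma$ changes by at most $4Kb$ in expectation. Since $0\le\Gamma\le2K$, Lemma~\ref{lem:tilt} gives $\E\Gamma(u,\nu^H)\ge\Gamma(u,\nu)-8Kb$. It remains to bound $\E\Gamma(u,\nu^H)$ from above.

Choose $\mu_j\in\cP$ so that the means of $Z_j=\log\mu_j(e^H)$ tend to $z_*=\sup_\mu\E\log\mu(e^H)\le b$. Testing $(\mu_i+\mu_j)/2$ gives $\E\log\cosh((Z_i-Z_j)/2)\to0$. Hence $Z_j$ converges in $L^1$ to a variable $Z$ with mean $z_*$. Testing $(1-t)\mu_j+t\delta_v$ and passing to the limit gives
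\[
\E\log\big(1-t+te^{H(v)-Z}\big)\le0.
\]
Divide by $t$ and let $t\downarrow0$. Monotone convergence yields $\E e^{H(v)-Z}\le1$ for every $v$.

The variable $Y=\nu(e^{H-Z})$ therefore satisfies $\E Y\le1$ and $\E\log Y\ge-2b$. Let $\tau=b^{1/3}$ and $\Omega=\{Y\ge1-\tau\}$. The nonnegative function $y-1-\log y$ is at least $\tau^2/2$ for $y<1-\tau$, so $\P(\Omega^c)\le4\tau<1$. The measure $\nu'=\E[\nu^H\mid\Omega]$ satisfies $\nu\ge(1-\tau)\P(\Omega)\,\nu'$. Since $\Gamma$ is concave and nonnegative,
\[
\Gamma(u,\nu)\ge(1-\tau)\P(\Omega)\,\Gamma(u,\nu')\ge(1-\tau)\,\E[\Gamma(u,\nu^H);\,\Omega].
\]
The second step is Jensen's inequality for the logarithm in the definition of $\psi$. Thus $\E\Gamma(u,\nu^H)\le\Gamma(u,\nu)+10K\tau$, which proves~\eqref{eq:stable}.

\subsection{Proof of Theorem~\ref{thm:matched}}

\subsubsection{Bound $\cK$ by $\cE$}
We have $\KL(P_u\|P_v)=\E_u(\ell_u-\ell_v)$ and $M(u,u)-M(u,v)=\lambda(u-v)^2/2$. So the Kullback--Leibler part of $\cK$ is at most $2\cE_1$.

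For $u,v,w\in I$, let $\Omega$ be the event that $|\ell_u|,|\ell_v|,|\ell_w|\le1$. Then $P_z(\Omega^c)\le3\cE_4/s$ for every $z\in I$. In the identity
\[
\Hel^2(P_v,P_w)=\E_u\big[e^{-\ell_u}(e^{\ell_v/2}-e^{\ell_w/2})^2\big],
\]
the event $\Omega^c$ contributes at most $P_v(\Omega^c)+P_w(\Omega^c)$. On $\Omega$, the integrand is
\[
\tfrac14(\ell_v-\ell_w)^2\big(1+\tfrac12(\ell_v+\ell_w)-\ell_u\big)+O(\ell_u^4+\ell_v^4+\ell_w^4).
\]
By~\eqref{eq:third},
\begin{equation}\label{eq:hellinger}
4s\,\Hel^2(P_v,P_w)=s\,\E_u(\bl_v-\bl_w)^2+O\big(\cE_3+\cE_4+\sqrt{\cE_2\cE_4}\big).
\end{equation}
Since $\beta^2=\lambda$, this proves $\cK\lesssim\cE$.

\subsubsection{Bound $\cE$ by $\cK$}
Assume $\cK<\infty$. Then $\E_u\ell_v=\KL(P_u\|P_0)-\KL(P_u\|P_v)$, so $\cE_1\le2\cK$. With $L=\ell_v-\ell_u$,
\[
\E_u\big[L(e^L-1)-4(e^{L/2}-1)^2\big]=\KL(P_u\|P_v)+\KL(P_v\|P_u)-4\,\Hel^2(P_u,P_v)=O(\cK/s).
\]
The integrand equals $4e^{L/2}\sinh(L/4)\,[L\cosh(L/4)-4\sinh(L/4)]$, which is positive for $L\ne0$. It is asymptotic to $L^4/48$ at $0$, to $|L|$ at $-\infty$, and to $Le^L$ at $+\infty$. It is therefore at least a constant times $\chi(L)$. Applying this with $v$ and with $0$, and using $\chi(\ell_v)\le16(\chi(\ell_v-\ell_u)+\chi(\ell_u))$, gives $\cE_4\lesssim\cK$.

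Next, $\log(1+U_\nu)\le\ell_u\one\{\ell_u>1\}+e^{1-\ell_u}U_\nu$, and $\E_u[e^{-\ell_u}U_\nu]=\int P_v(\ell_v>1)\,\nu(\dd v)$. Hence $\cE_5\le(1+e)\cE_4$.

For the third moment, $\E_0e^{\ell_v}=1$ gives
\[
\KL(P_v\|P_0)-\KL(P_0\|P_v)=\E_0\big[\ell_v(e^{\ell_v}+1)-2(e^{\ell_v}-1)\big]=\tfrac16\E_0\bl_v^{\,3}+O(\cE_4/s).
\]
Here we used Taylor's formula on $\{|\ell_v|\le1\}$ and the bound $3|\ell_v|(1+e^{\ell_v})$ on its complement. The left side is $O(\cK/s)$. Moreover,
\[
|\E_u\bl_v^{\,3}-\E_0\bl_v^{\,3}|\le2\,\E_0\big[|\bl_u||\bl_v|^3\big]+(P_0+P_u)(|\ell_u|>1)\le4\cE_4/s.
\]
Thus $\cE_3\lesssim\cK$. Finally,~\eqref{eq:hellinger} and polarization give $\cE_2\lesssim\cK+\sqrt{\cE_2\cK}$. Since $\cE_2\le s+\lambda$ is finite, $\cE_2\lesssim\cK$.

\subsection{Proof of Theorem~\ref{thm:sbm}}

Put $\gamma_n=(1-2q)/\sqrt{V_n}$. The central moments of the Bernoulli law give
\[
\E_0W=0,\qquad s\,\E_0W^2=1,\qquad s\,\E_0W^3=\gamma_n,\qquad s\,\E_0W^4=\frac{1-3q(1-q)}{V_n}\asymp\frac1{V_n}.
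\]
By assumption, $\sqrt\lambda|W|$ and $\sqrt{\lambda_*}|W|$ are at most $1/2$. Thus $|\ell_v|\le\log2$, there is no truncation, and $\cE_5=0$. Also $|\ell_v|\asymp|vW|$ and $\dd P_u/\dd P_0\asymp1$, so $\cE_4\asymp1/V_n$. Expanding the logarithm to third order and multiplying by $\dd P_u/\dd P_0$ gives
\begin{align*}
s\,\E_u\ell_v&=\sqrt{\lambda\lambda_*}\,uv-\lambda v^2/2+O(|\gamma_n|+1/V_n),\\
s\,\E_u[\ell_v\ell_w]&=\lambda vw+O(|\gamma_n|+1/V_n),\\
s\,\E_u\ell_v^3&=\lambda^{3/2}v^3\gamma_n+O(1/V_n).
\end{align*}
The last line with $v=1$ shows that $|\gamma_n|\lesssim\cE_3+\cE_4$. Hence $\cE\asymp|\gamma_n|+1/V_n$. This quantity lies between $4/s$ and a constant, so Theorem~\ref{thm:main} gives the claim.

\subsection{Proof of Proposition~\ref{prop:examples}}

In each case we estimate $\cE$ and apply Theorem~\ref{thm:main}.

\subsubsection{Part (a)}
Put $Z=\xi/\sqrt s$ and $r_n=s\,\E\min(Z^2,Z^4)$. This is the stated rate, and $1/s\lesssim r_n\le1$. We have $\ell_v=vZ+M(u,v)/s$, so $\cE_1=0$. For $s\ge3$ there is no truncation on $\{|Z|\le1/2\}$, and $\E[Z^3;\,|Z|\le1/2]=0$. The complementary event contributes $O(s\,\E[Z^2;\,|Z|>1/2])=O(r_n)$ to each term, where we use~\eqref{eq:E5} for $\cE_5$. Thus $\cE\lesssim r_n$. For $(u,v)=(1/2,1)$ we have $\ell_v=Z$, which gives $\cE_2+\cE_4\ge r_n$.

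\subsubsection{Part (b)}
Since $|\ell_v|\le s^{-1/2}$, we have $\cE_5=0$ and $\cE_3+\cE_4\le2s^{-1/2}$. Write $f_n(t,x)=\int_0^t\operatorname{sgn}(x-y)\,\dd y$. For $|y|\le s^{-1/2}$,
\[
\E_u\operatorname{sgn}(X-y)=2p_\xi(0)(u/\sqrt s-y)+O(1/s),
\]
so $\cE_1\lesssim s^{-1/2}$. Here $\beta=1$, and $s\ell_v\ell_w=vw$ unless $|X|\le s^{-1/2}$. Thus $\cE_2\lesssim s^{-1/2}$. Conversely, $1-s\ell_1^2$ is nonnegative, and it is at least $3/4$ when $\sqrt sX\in[1/4,3/4]$. So $\cE_2\gtrsim s^{-1/2}$.

\subsubsection{Part (c)}
For each $u,v$, the indicator is nonzero with probability at most $s^{-3}$. On that event, $\ell_v=\gamma\log s+O(1/s)$. Comparison with the Gaussian model gives $\cE_{\le4}\lesssim1/s$, and~\eqref{eq:E5} gives $\cE_5\lesssim1/s+s^{\gamma-2}$. So $D_n\to0$ if $\gamma<2$.

If $\gamma\ge2$, take $u=0$ and $\nu$ uniform on $[1/2,1]$. The event $\sqrt sX\in[0.6,0.9]$ has probability of order $s^{-1/2}$. On this event $U_\nu\gtrsim s^{\gamma-5/2}\ge s^{-1/2}$. Hence $\cE_5\gtrsim1$, and $D_n$ is bounded away from zero.

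Finally, let $S_n$ be any statistic and put $B=f_n-g\ge0$. Then $R_n(t,x)=B(t,x)+t(x-S_n(x))$, so
\[
B(t,x)=R_n(t,x)-2R_n(t/2,x)\qquad\text{for }|t|\le s^{-1/2}.
\]
Replacing $\vartheta$ by $2^{-1/p}\vartheta$ halves every $\vartheta_\alpha$. Thus~\eqref{eq:ZR} would imply
\[
\E_\theta\sup_\vartheta\sum_\alpha B(\vartheta_\alpha/\sqrt s,X_\alpha)=o(n).
\]
Take $\theta=0$ and set $\vartheta_j=1$ for $j>n/2$. For each $i\le n/2$, with probability $1-o(1)$ some index $\alpha=(i,j_2,\dots,j_p)$ with $j_2,\dots,j_p>n/2$ has $\sqrt sX_\alpha\in(1/2,1]$. Setting $\vartheta_i=\sqrt sX_\alpha$ makes that summand equal to $\gamma\log s$. The expected supremum is therefore at least $(1/2-o(1))\,n\gamma\log s$, a contradiction.

\section{Conclusion and Future Work}

For independent observations, Gaussian universality of the free energy, uniformly in the prior, is decided by the log-likelihood of one observation. Five explicit terms give the order of the error, and in the matched case two divergences suffice. Outside the Gaussian class, the one-observation free energy remains a complete invariant among models with bounded free energy.

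Our lower bounds concern the worst prior. A particular prior can have a smaller error, and the exact rate for a fixed product prior under mismatch is not determined here. We also do not know the best quantitative form of Theorem~\ref{thm:classes}, or whether a converse of this kind holds for dependent observations.

\end{document}
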